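\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algpseudocode}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Critical Inertia of a Projection Method for Convex Minimization: Dependence on Dimension and Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Shehu, Iyiola, Li and Dong analysed an inertial hyperplane projection method with Armijo line search under conditions that keep the inertial factor below $1/3$. We study how far this range extends when the problem is unconstrained, the operator is the gradient of a convex function, and the inertial factor is constant. For smooth strongly convex functions with condition number at most $\kappa$, in unrestricted dimension, the critical inertia is $1/3+\Theta(\sqrt{\log\log\kappa/\log\kappa})$. For differentiable convex functions on $\R^d$ that have a minimizer, it is $1/3+d^{-2/3+o(1)}$; here our two bounds on the excess over $1/3$ differ by a factor of order $(\log d)^{2/3}$. The constants depend only on the line search parameters. The upper bounds come from explicit periodic orbits, and the lower bounds come with an $O(1/n)$ estimate for the smallest squared projection step.
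\end{abstract}

\section{Introduction}\label{Sec:Intro}

We begin with the two classes of functions studied in this paper. Throughout, $H$ is a real Hilbert space.

\begin{dfn}
Let $d\ge1$ be an integer and let $\kappa\geq 1$.
\begin{itemize}
\item[{\rm(a)}] $\mathcal C_d$ is the class of differentiable convex functions on $\R^d$ that have a minimizer.
\item[{\rm(b)}] $\mathcal S_\kappa$ is the class of functions, on any real Hilbert space, that are $\mu$-strongly convex with $L$-Lipschitz gradient for some $L\ge\mu>0$ with $L/\mu\le\kappa$.
\end{itemize}
\end{dfn}

\noindent
Given a closed convex set $C\subseteq H$ and a monotone operator $F$, the variational inequality problem asks for $x\in C$ with $\ip{F(x)}{y-x}\ge0$ for all $y\in C$. Hyperplane projection methods \cite{IS,SS} solve it without a Lipschitz constant. A line search finds a half-space that separates the current point from the solutions, and the point is projected onto it. Shehu, Iyiola, Li and Dong \cite{SILD} apply this step at the extrapolated point $w_n=x_n+\alpha_n(x_n-x_{n-1})$. For affine $C$ and uniformly continuous $F$, they obtain weak convergence and the estimate
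\begin{equation}\label{eq:source}
\min_{1\le i\le n}\|x_{i+1}-w_i\|^2=O(1/n).
\end{equation}
Their Assumption~3.2 requires $\alpha_n\le\alpha$, where $1-\alpha-\alpha(s+1/s)>0$ for some $s>0$. This forces $\alpha<1/3$. Several of their experiments use $\alpha_n=0.6$, and they ask whether the conditions on $\{\alpha_n\}$ can be relaxed.\\

\noindent
For general monotone operators, a routine calculation rules out constant factors $\alpha>1/3$. If $F(x)=\mathrm i\omega x$ on $\mathbb C=\R^2$, the method reads $x_{n+1}=w_n/(1+\mathrm i\omega)$. One characteristic root then has squared modulus $1+(3\alpha-1)(1-\alpha)^{-3}\omega^2+o(\omega^2)$ as $\omega\to0$.\\

\noindent
Rotations are not gradients, so one may hope for more when $F=\nabla f$. The inertial proximal method
\begin{equation}\label{eq:prox}
w_n=x_n+\alpha(x_n-x_{n-1}),\qquad x_{n+1}=(I+t_nF)^{-1}(w_n)
\end{equation}
supports this hope. Alvarez and Attouch \cite{AA} proved its convergence for maximal monotone $F$ when $\alpha<1/3$ and $\inf t_n>0$. For convex minimization with bounded nondecreasing steps, Alvarez \cite{Alvarez} allows every $\alpha<1$. A recent result for Nesterov's method with arbitrary momentum is in \cite{LW}. In the negative direction, the heavy-ball method can cycle on smooth strongly convex functions \cite{LRP,GTD,FHDA}. Those cycles use a fixed explicit step and occur in dimension one or two. They do not apply to a projection step, which never increases the distance to a solution.\\

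\noindent
We consider the method of \cite{SILD} with $C=H$, $F=\nabla f$ and $\alpha_n\equiv\alpha$, stated as Algorithm~\ref{Alg} below. Its line search parameters $\sigma,\gamma\in(0,1)$ are fixed.

\begin{dfn}
The {\em critical inertia} $\alpha^*(\mathcal F)$ of a class $\mathcal F$ is the supremum of all $a\in[0,1)$ with the following property. For every $\alpha\in[0,a]$, every $f\in\mathcal F$ and every starting point, Algorithm~\ref{Alg} stops at a minimizer of $f$ or converges to one in norm.
\end{dfn}

\noindent
Our main result, Theorem~\ref{thm:main}, states that for all $d\ge1$ and $\kappa\ge16$,
\begin{align}
\frac{c}{(d\log 3d)^{2/3}}&\le\alpha^*(\mathcal C_d)-\frac13\le\frac{K}{d^{2/3}},\label{eq:maind}\\
c\sqrt{\frac{\log\log\kappa}{\log\kappa}}&\le\alpha^*(\mathcal S_\kappa)-\frac13\le K\sqrt{\frac{\log\log\kappa}{\log\kappa}},\label{eq:maink}
\end{align}
where $c,K>0$ depend only on $\sigma$ and $\gamma$. In other words, let $\delta=3\alpha-1$ be small and positive. A smooth strongly convex function on which the method fails needs dimension $\delta^{-3/2+o(1)}$ and condition number $\exp(\Omega(\delta^{-2}\log(1/\delta)))$, and a single example attains both. We know of no published determination of either order, for this method or for \eqref{eq:prox} with variable steps.\\

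\noindent
The proofs use several earlier ideas. The energy function is that of \cite{AA}. Long gradient trajectories that keep entering new dimensions go back to Baillon \cite{Baillon}. We build a convex function from ordered half-spaces as Afriat \cite{Afriat} does; see \cite{DL} for a continuous counterpart. Descent curves of convex functions are self-contracted and have finite length in $\R^d$ \cite{MP,DDDL}, but those length bounds are at least exponential in $d$. To reach \eqref{eq:maind}, we instead bound a sum of squares by $O(d\log d)$.\\

\noindent
Section~\ref{Sec:Prelims} proves this bound and introduces a positive definite kernel. Section~\ref{Sec:Method} states the method. Convergence beyond $1/3$ is proved in Section~\ref{Sec:Convergence}, and the periodic orbits are built in Section~\ref{Sec:Cycles}. Section~\ref{Sec:Critical} combines the two, and Section~\ref{Sec:Final} lists what remains open.

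\section{Preliminaries}\label{Sec:Prelims}

The letters $K$ and $c$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Kb$. These constants, and those in $O(\cdot)$, are absolute in this section. In Sections~\ref{Sec:Method} and~\ref{Sec:Convergence} they depend only on $\sigma$.

The first lemma is proved by a volume argument of cutting-plane type. Its potential is a variant of the characteristic function of a cone, familiar from interior point theory \cite{Guler}.

\begin{lem}\label{lem:volume}
Let $U\subset\R^d$ be a closed ball of positive radius, let $z_1,\dots,z_N\in U$, and let $B>0$. Let $a_1,\dots,a_N$ be affine functions such that
\begin{itemize}
\item[{\rm(a)}] $|a_i|\le B$ on $U$ and $a_i(z_i)<0$ for every $i$;
\item[{\rm(b)}] $a_i(z_j)\ge0$ for $i<j$, and $\sum_{i<j}a_i(z_j)\le B$ for every $j$.
\end{itemize}
Then $\sum_{i=1}^N|a_i(z_i)|\le KBd\log 3d$.
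\end{lem}

\begin{proof}
We may take $B=1$. Put $\omega_i=|a_i(z_i)|\in(0,1]$ and $D=d+1$. We first show that
\begin{equation}\label{eq:entropy}
\sum_{i=1}^N\omega_i^{1-1/(4D)}\Big(4+\log\frac1{\omega_i}\Big)\le16D\log(2N+2).
\end{equation}
Equip the $D$-dimensional space of affine functions with a Lebesgue measure and the norm $\|a\|=\max_U|a|$. Set $\psi_{N+1}(a)=\|a\|$. For $i=N,\dots,1$, define
$$
\lambda_i=\tfrac12\psi_{i+1}(a_i),\qquad
\psi_i(a)=\begin{cases}\psi_{i+1}(a)+\lambda_ia(z_i)&\text{if }a(z_i)\ge0,\\ +\infty&\text{otherwise.}\end{cases}
$$
Each $\psi_i$ is nonnegative and sublinear. By (a) and (b), $2\lambda_i=\|a_i\|+\sum_{j>i}\lambda_ja_i(z_j)$ is positive and finite. Summing over $i$ gives $2\sum\lambda_i\le N+\sum\lambda_j$, so $\sum\lambda_i\le N$.

Let $I_i=\int e^{-\psi_i(a)}\,da=D!\operatorname{vol}\{\psi_i\le1\}$. If $\|a-1\|\le1$, then $0\le a\le2$ on $U$, and hence $\psi_1(a)\le2N+2$. It follows that
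\begin{equation}\label{eq:totaldrop}
I_{N+1}/I_1\le(2N+2)^D.
\end{equation}

Fix $i$ and write $\omega=\omega_i$. Let $\mathbb P$ be the probability measure with density $e^{-\psi_{i+1}}/I_{i+1}$, and put $X(a)=\lambda_ia(z_i)$. The function $b=a_i/(2\lambda_i)$ has $\psi_{i+1}(b)=1$ and $X(b)=-\omega/2$. Set
$$
t=1+\tfrac14\log(1/\omega),\qquad\theta=\omega^{1/(4D)},\qquad\tau=\frac{t\omega}{2\theta}.
$$
Since $t\le\omega^{-1/4}$ and $\theta\ge\omega^{1/4}$, we have $\tau\le\sqrt\omega/2$. The map $a\mapsto\theta a+tb$ sends $\{X<\tau\}$ into $\{X<0\}$, has Jacobian $\theta^D$, and increases $\psi_{i+1}$ by at most $t$. Therefore
$$
\mathbb P(X<0)\ge\theta^De^{-t}\,\mathbb P(X<\tau)=\frac{\sqrt\omega}{e}\,\mathbb P(X<\tau)\ge\frac\tau2\,\mathbb P(X<\tau).
$$
As $I_i/I_{i+1}=\mathbb E[e^{-X}\mathbf 1_{X\ge0}]$, we obtain
$$
\log\frac{I_{i+1}}{I_i}\ge1-\frac{I_i}{I_{i+1}}\ge\mathbb P(X<0)+(1-e^{-\tau})\,\mathbb P(X\ge\tau)\ge\frac\tau2.
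$$
Summing over $i$ and using \eqref{eq:totaldrop} proves \eqref{eq:entropy}.

Now let $\Omega=\sum\omega_i$. For each integer $r\ge0$, let $\Omega_r$ be the sum of those $\omega_i$ with $2^r\le1+\log(1/\omega_i)<2^{r+1}$. There are at most $\Omega\exp(2^{r+1})$ such indices. The hypotheses pass to subfamilies, so \eqref{eq:entropy} gives
$$
2^re^{(2^r-1)/(4D)}\,\Omega_r\le16D\big(\log(2\Omega+2)+2^{r+1}\big).
$$
Since $\sum_re^{-(2^r-1)/(4D)}=O(\log D)$, we get $\Omega\le32D\log(2\Omega+2)+KD\log D$. This implies $\Omega\le KD\log D$.
\end{proof}

\begin{rem}\label{rem:sc}
A sequence $p_1,\dots,p_{N+1}$ in $\R^d$ is self-contracted if $\|p_{i+1}-p_j\|\le\|p_i-p_j\|$ for $i<j$. Discard its zero steps, and take $z_i=p_i$ and $a_i(x)=\|p_i-x\|^2-\|p_{i+1}-x\|^2$. If the sequence has diameter one, Lemma~\ref{lem:volume} gives $\sum\|p_{i+1}-p_i\|^2\le Kd\log3d$. The vertices of a regular simplex give the value $d$.\hfill$\Diamond$
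\end{rem}

\noindent
Our examples use the Fourier transform of a truncated power, as studied by Askey \cite{Askey}:
$$
\phi(u)=3\int_0^1(1-\omega)^2\cos(\omega u)\,d\omega=\frac{6(u-\sin u)}{u^3}=1-\frac{u^2}{20}+O(u^4).
$$

\begin{lem}\label{lem:kernel}
The following statements hold.
\begin{itemize}
\item[{\rm(a)}] For $u>0$, we have $0<-\phi'(u)\le K/(1+u)$ and $|\phi''(u)|\le K(1+1/u)|\phi'(u)|$.
\item[{\rm(b)}] For $h>0$ and $N\ge1$, there are vectors $q_0,\dots,q_N$ in a Euclidean space of dimension at most $1+Nh$ such that
$$\ip{q_i}{q_j}=\phi(h(i-j))+O((Nh)^{-2}).$$
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $-\phi'(u)=6(2u+u\cos u-3\sin u)/u^4$. This is positive, because $u-3\sin u/(2+\cos u)$ vanishes at $0$ and has derivative $(1-\cos u)^2/(2+\cos u)^2$. Near $0$, $\phi'(u)\sim-u/10$ and $\phi''$ is bounded. For large $u$, $|\phi'(u)|\asymp u^{-3}$ and $\phi''(u)=O(u^{-3})$. Both bounds follow by continuity.

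(b) Let $T=2Nh$. By Poisson summation,
$$
\sum_{l\in\mathbb Z}\phi(u+lT)=\frac{3\pi}T\sum_{|m|<T/(2\pi)}\Big(1-\frac{2\pi|m|}T\Big)^2\cos\frac{2\pi mu}T.
$$
At $u=h(i-j)$, the right side defines a positive semidefinite matrix of rank at most $1+T/\pi$. The left side is $\phi(u)+O(T^{-2})$ for $|u|\le T/2$.
\end{proof}

\section{The Inertial Projection Method}\label{Sec:Method}

In this section and the next we make the following assumption.

\begin{asm}\label{Ass}
We have $F=\nabla f$ and $\min f=0$, and one of the following holds:
\begin{itemize}
\item[(A)] $f\in\mathcal C_d$, in which case $\Lambda:=(d\log3d)^{2/3}$;
\item[(B)] $f\in\mathcal S_\kappa$ with $\kappa\ge16$, in which case $\Lambda:=\sqrt{\log\kappa/\log\log\kappa}$.
\end{itemize}
\end{asm}

\noindent
The condition $\min f=0$ is only a normalization. In both cases $\Lambda\ge1$, and $F$ is bounded and uniformly continuous on bounded sets. We write $x^*$ for a minimizer of $f$.

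\begin{algorithm}[H]
\caption{The method of \cite{SILD} with $C=H$ and constant inertia}\label{Alg}
\begin{algorithmic}[1]
\State Take $\sigma,\gamma\in(0,1)$, $\alpha\in[0,1)$ and $x_0=x_1\in H$. Put $n=1$.
\State Put $w_n=x_n+\alpha(x_n-x_{n-1})$. If $F(w_n)=0$, stop and return $w_n$.
\State Put $y_n=w_n-\eta_nF(w_n)$, where $\eta_n$ is the largest of $1,\gamma,\gamma^2,\dots$ for which
\begin{equation}\label{eq:armijo}
\ip{F(y_n)}{F(w_n)}\ge\frac\sigma2\|F(w_n)\|^2.
\end{equation}
\State Project $w_n$ onto $\{x:\ip{F(y_n)}{x-y_n}\le0\}$, that is, put
$$
x_{n+1}=w_n-t_nF(y_n),\qquad t_n=\eta_n\frac{\ip{F(y_n)}{F(w_n)}}{\|F(y_n)\|^2}.
$$
\State Increase $n$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\noindent
The line search terminates because $F$ is continuous. If the algorithm stops, it returns a minimizer, so we assume that it does not stop. We write
$$
\delta=3\alpha-1,\qquad v_n=x_n-x_{n-1},\qquad s_n=v_{n+1}-v_n,
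$$
$$
g_n=x_{n+1}-w_n=v_{n+1}-\alpha v_n=(1-\alpha)v_{n+1}+\alpha s_n.
$$

\begin{lem}\label{lem:basic}
For all $n\geq1$ and $z\in H$, we have $\ip{g_n}{y_n-x_{n+1}}=0$ and
\begin{gather}
\ip{g_n}{z-x_{n+1}}\ge t_n\big(f(y_n)-f(z)\big)\ge-t_nf(z),\label{eq:cut}\\
\|g_n\|^2\le t_n\big(f(w_n)-f(y_n)\big)\le t_n\|F(w_n)\|\,\|w_n-y_n\|\le\frac2\sigma\|g_n\|^2.\label{eq:two}
\end{gather}
\end{lem}

\begin{proof}
The orthogonality follows from the formula for $t_n$. It gives $\ip{g_n}{z-x_{n+1}}=t_n\ip{F(y_n)}{y_n-z}$, and convexity yields \eqref{eq:cut}. The first inequality of \eqref{eq:two} is \eqref{eq:cut} with $z=w_n$, and the second is convexity at $w_n$. For the third, \eqref{eq:armijo} gives $t_n\eta_n\|F(w_n)\|^2\le\frac2\sigma t_n^2\|F(y_n)\|^2$.
\end{proof}

\noindent
Define the energy and the dissipation by
$$
E_n(z)=(1-2\alpha)\|x_n-z\|^2+\alpha\|x_n+v_n-z\|^2,\qquad e_n=\alpha\|s_n\|^2+2t_nf(y_n).
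$$

\begin{lem}\label{lem:energy}
For all $n\geq1$ and $z\in H$,
\begin{gather}
E_{n+1}(z)-E_n(z)=\delta\|v_{n+1}\|^2-\alpha\|s_n\|^2-2\ip{g_n}{z-x_{n+1}},\label{eq:identity}\\
E_{n+1}(z)+e_n\le E_n(z)+\delta\|v_{n+1}\|^2+2t_nf(z).\label{eq:energy}
\end{gather}
\end{lem}

\begin{proof}
We have $E_n(z)=(1-\alpha)\|x_n-z\|^2+2\alpha\ip{x_n-z}{v_n}+\alpha\|v_n\|^2$. Substituting $x_n=x_{n+1}-v_{n+1}$ shows that $E_{n+1}(z)-E_n(z)$ equals
$$
2\ip{x_{n+1}-z}{g_n}+(2\alpha-1)\|v_{n+1}\|^2+2\alpha\ip{v_{n+1}}{v_n}-\alpha\|v_n\|^2.
$$
This is \eqref{eq:identity}. Combining it with \eqref{eq:cut} gives \eqref{eq:energy}.
\end{proof}

\section{Convergence Analysis}\label{Sec:Convergence}

By \eqref{eq:energy}, for small $\delta>0$ the energy $E_n(x^*)$ can grow only where the motion is nearly uniform and dissipates little. We show that the dimension and the condition number each limit the amount of such motion.

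In the three lemmas below we assume $1/4\le\alpha\le2/5$. Then
\begin{equation}\label{eq:equiv}
E_n(z)\asymp\|x_n-z\|^2+\|v_n\|^2\qquad\text{and}\qquad\|s_n\|^2\le4e_n.
\end{equation}
The trial point $y_n$ can lie far from the iterates, so we first replace it by a nearby point. Let $z_n$ be one of $w_n,w_{n+1}$ at which $f$ is least, and put
$$
k=\lceil4/\sigma\rceil,\qquad\bar e_n=e_n+e_{n+1}+\dots+e_{n+k}.
$$

\begin{lem}\label{lem:key}
For every $n\ge1$:
\begin{itemize}
\item[{\rm(a)}] $t_nf(z_n)\le K\bar e_n$;
\item[{\rm(b)}] if $f(z_{n+1})>f(z_n)$, then $E_{n+1}(z_n)\le K\bar e_n$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Put $v=v_{n+1}$ and $h=\|v\|$, and let $\varepsilon_0>0$ be sufficiently small in terms of $\sigma$. Suppose first that $\bar e_n\ge\varepsilon_0^2h^2$. Then $\|g_n\|^2\le(h+\|s_n\|)^2\le K\bar e_n$, and \eqref{eq:two} gives $t_nf(w_n)\le K\bar e_n$.

Suppose now that $\bar e_n<\varepsilon_0^2h^2$. For $n\le j\le n+k$ we have
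$$
v_{j+1}=v+O(\varepsilon_0h),\qquad g_j=(1-\alpha)v+O(\varepsilon_0h),
$$
with implied constants independent of $\varepsilon_0$. Hence, by \eqref{eq:two},
\begin{equation}\label{eq:level}
t_jf(w_j)\le\Big(\frac2\sigma(1-\alpha)^2+O(\varepsilon_0)\Big)h^2.
\end{equation}
For $j=n+k$, inequality \eqref{eq:cut} gives
$$
t_jf(w_n)\ge\ip{g_j}{x_{j+1}-w_n}=\big((1-\alpha)(k+1-\alpha)+O(\varepsilon_0)\big)h^2.
$$
By the choice of $k$, it follows that $f(w_{n+k})\le f(w_n)/2$. Convexity and \eqref{eq:two} now yield
$$
t_n\|F(w_n)\|\,\|w_{n+k}-w_n\|\ge\tfrac12t_nf(w_n)\ge\tfrac12\|g_n\|^2.
$$
Comparing with the last inequality of \eqref{eq:two}, we find
$$\|w_n-y_n\|\le\frac4\sigma\|w_{n+k}-w_n\|=O(h).$$
Thus $\|x_{n+1}-y_n\|=O(h)$. By \eqref{eq:cut} and the orthogonality in Lemma~\ref{lem:basic},
\begin{align*}
t_{n+1}f(y_n)&\ge\ip{g_{n+1}}{x_{n+2}-y_n}\\
&=\ip{g_{n+1}}{v_{n+2}}+\ip{g_{n+1}-g_n}{x_{n+1}-y_n}\\
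&=(1-\alpha+O(\varepsilon_0))h^2\ge h^2/2.
\end{align*}
Together with \eqref{eq:level} for $j=n+1$, this gives $f(w_{n+1})\le Kf(y_n)$. Hence $t_nf(z_n)\le Ke_n$.

(b) Here $f(w_{n+1})\ge f(z_{n+1})>f(z_n)$, so $z_n=w_n$. By \eqref{eq:two} and (a),
$$\|x_{n+1}-z_n\|^2=\|g_n\|^2\le t_nf(z_n)\le K\bar e_n.$$
Also $(1-\alpha)\|v_{n+1}\|\le\|g_n\|+\|s_n\|$. The claim follows from \eqref{eq:equiv}.
\end{proof}

\noindent
Put $W=\max\{10,k,\lceil\sqrt\Lambda\,\rceil\}$. We call an index $n>W$ \emph{regular} if
\begin{equation}\label{eq:regular}
\sum_{j=n-W}^{n+2W}e_j<\frac{\varepsilon^2}W\|v_{n+1}\|^2,
\end{equation}
where $\varepsilon$ is fixed by the next lemma.

\begin{lem}\label{lem:regular}
There is $\varepsilon>0$, depending only on $\sigma$, such that the following hold for every regular $n$, with $h=\|v_{n+1}\|$.
\begin{itemize}
\item[{\rm(a)}] $\|x_n-x_{n-W}\|\ge Wh/2$, and $f(z_{j+1})\le f(z_j)$ for $n-W\le j\le n$.
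\item[{\rm(b)}] For any numbers $b'_j\in[0,2f(z_j)]$, the affine function
$$
a(x)=\sum_{j=n}^{n+W-1}\big(\ip{g_j}{x-x_{j+1}}+t_jb_j'\big)
$$
satisfies $\|\nabla a\|\le Wh$ and $-W^2h^2\le a(z_n)\le-W^2h^2/5$.
\item[{\rm(c)}] $f(z_{n+1})\le f(z_n)/(2W)$ and $h\le4\|z_n-x^*\|$.
\end{itemize}
\end{lem}

\begin{proof}
The constants in this proof do not depend on $\varepsilon$. Put $v=v_{n+1}$. By \eqref{eq:regular} and the Cauchy--Schwarz inequality, $\sum_{j=n-W}^{n+2W}\|s_j\|\le4\varepsilon h$. Thus, for $|j-n|\le W$,
\begin{equation}\label{eq:straight}
\begin{gathered}
v_j=v+O(\varepsilon h),\qquad g_j=(1-\alpha)v+O(\varepsilon h),\\
z_n=x_{n+1}+\vartheta v+O(\varepsilon h)\quad\text{for some }\vartheta\in[-1,2/5].
\end{gathered}
\end{equation}
For the same $j$ we have $\bar e_j\le\varepsilon^2h^2/W$, and $\|g_j\|\le h$ if $\varepsilon$ is small.

(a) The first claim follows from \eqref{eq:straight}. If $f(z_{j+1})>f(z_j)$, then Lemma~\ref{lem:key}(b) gives $\|v_{j+1}\|^2\le K\varepsilon^2h^2$. This contradicts \eqref{eq:straight} for small $\varepsilon$.

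(b) The gradient bound is clear. By \eqref{eq:straight} and Lemma~\ref{lem:key}(a),
$$
a(z_n)=-(1-\alpha)W\Big(\frac{W-1}2-\vartheta\Big)h^2+O(\varepsilon W^2h^2).
$$
Since $W\ge10$, the main term lies between $-0.42\,W^2h^2$ and $-0.24\,W^2h^2$.

(c) By \eqref{eq:straight},
$$
\ip{g_{n+1}}{x_{n+2}-z_n}=\big((1-\alpha)(1-\vartheta)+O(\varepsilon)\big)h^2\ge h^2/4.
$$
So \eqref{eq:cut} gives $t_{n+1}f(z_n)\ge h^2/4$, while Lemma~\ref{lem:key}(a) gives $t_{n+1}f(z_{n+1})\le K\varepsilon^2h^2/W$. This proves the first claim. Since $\ip{g_{n+1}}{x^*-x_{n+2}}\ge0$, we also have $\ip{g_{n+1}}{x^*-z_n}\ge h^2/4$, which proves the second.
\end{proof}

\noindent
For an interval of indices $J=\{p,\dots,q\}$ with $1\le p\le q$, and for $z\in H$, put
$$
S(J)=\sum_{n\in J}\|v_{n+1}\|^2,\qquad A(J,z)=E_p(z)+2f(z)\sum_{n\in J}t_n.
$$
We need the next estimate only for $z=x^*$, but its inductive proof uses other points.

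\begin{lem}\label{lem:main}
There is $K_0\ge5$, depending only on $\sigma$, such that if $\delta\le1/(K_0\Lambda)$, then $S(J)\le K_0\Lambda A(J,z)$ for all $J$ and $z$.
\end{lem}

\begin{proof}
We use induction on $|J|$. Let $\delta_+=\max\{\delta,0\}$. The induction hypothesis implies
\begin{equation}\label{eq:IH}
\delta_+S(J')\le A(J',z')\qquad\text{whenever }|J'|<|J|\text{ and }z'\in H.
\end{equation}
Put $B=A(J,z)+\delta_+S(J)$. From \eqref{eq:IH} we shall deduce
\begin{equation}\label{eq:goal}
S(J)\le K_1\Lambda B,
\end{equation}
with $K_1$ independent of $K_0$. For $K_0=\max\{5,2K_1\}$, this gives $S(J)\le K_1\Lambda A(J,z)+S(J)/2$ and completes the induction. The argument includes the case $|J|=1$, where \eqref{eq:IH} is vacuous.\\

\noindent\textbf{Step 1: Reduction to regular indices.} By \eqref{eq:energy},
\begin{equation}\label{eq:B}
E_n(z)\le B\quad(p\le n\le q+1),\qquad\sum_{n\in J}e_n\le B.
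\end{equation}
Let $R$ be the set of regular indices in $[p+W,q-2W]$. At most $3W$ indices of $J$ lie outside this interval, and each contributes at most $KB$ to $S(J)$. By the failure of \eqref{eq:regular}, the irregular indices inside it contribute at most $KW^2B$ in total. Since $W^2\le K\Lambda$, it remains to show that $\sum_{n\in R}\|v_{n+1}\|^2\le K\Lambda B$.\\

\noindent\textbf{Step 2: Decomposition into descending chains.} Let $b_j$ be the least number of the form $2^i$, $i\in\mathbb Z$, with $b_j\ge f(z_j)$. Set $b_j=0$ if $f(z_j)=0$. For $n\in R$, let $m(n)$ be the largest $m\in[p,n)$ with $b_m<b_n$, and let $m(n)=p-1$ if there is none. For each value $m$ taken by $m(\cdot)$, define
$$
R_m=\{n\in R:m(n)=m\},\qquad J_m=\{m+1,\dots,\max R_m\},
$$
and put $b_j^m=\min_{m<i\le j}b_i$ for $j>m$. If $n\in R_m$, then $b_n=b_n^m$. Hence
\begin{equation}\label{eq:chain}
f(z_n)\le b_j^m\le2f(z_j)\qquad(n\in R_m,\ m<j\le n).
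\end{equation}
If $m\ge p$, then $f(z_m)\le b_m<b_j^m$ for all $j\in J_m$. In particular $b_m<b_{m+1}$, so $f(z_m)<f(z_{m+1})$.

To each chain we assign a centre $\zeta_m$ and a number $B_m$:
\begin{alignat*}{3}
\zeta_m&=z_m,&\qquad B_m&=E_{m+1}(z_m)+2\sum_{j\in J_m}t_jb_j^m&\qquad&\text{if }m\ge p,\\
\zeta_m&=z,& B_m&=B+2\sum_{j\in J_m}t_jb_j^m&&\text{if }m=p-1.
\end{alignat*}
If $j\in J_m\cap J_{m'}$ and $m<m'$, then $b_j^m\le b_{m'}<b_j^{m'}\le b_j$. For fixed $j$, the nonzero numbers $b_j^m$ with $j\in J_m$ are therefore distinct powers of two. Their sum is at most $2b_j\le4f(z_j)$. Both parts of Lemma~\ref{lem:key}, together with \eqref{eq:B}, now give
\begin{equation}\label{eq:sumB}
\sum_mB_m\le B+K\sum_{j=p}^{q-2W}\bar e_j\le KB.
\end{equation}
It is thus enough to prove, for each $m$, that
\begin{equation}\label{eq:chaingoal}
\sum_{n\in R_m}\|v_{n+1}\|^2\le K\Lambda B_m.
\end{equation}

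We have
\begin{equation}\label{eq:local}
\delta_+S(J_m)\le B_m,\qquad E_j(\zeta_m)\le2B_m\quad(m<j\le1+\max R_m).
\end{equation}
For $m=p-1$, this follows from the definition of $B$ and \eqref{eq:B}. For $m\ge p$, the interval $J_m$ is shorter than $J$ and $A(J_m,z_m)\le B_m$, so it follows from \eqref{eq:IH} and \eqref{eq:energy}.

By \eqref{eq:equiv}, the points $x_j$ and $w_j$ with $j$ as in \eqref{eq:local} lie in a ball $U_m$ of radius $K\sqrt{B_m}$ about $\zeta_m$. So does $z_n$ for every $n\in R_m$. For such $n$ we also have $m<n-W$. This is clear if $m=p-1$, and otherwise follows from $f(z_m)<f(z_{m+1})$ and Lemma~\ref{lem:regular}(a). Hence $x_{n-W}\in U_m$ as well, and we conclude that
\begin{equation}\label{eq:single}
W^2\|v_{n+1}\|^2\le KB_m,\qquad E_{m+1}(z_n)\le KB_m\qquad(n\in R_m).
\end{equation}

\noindent\textbf{Step 3: Proof of \eqref{eq:chaingoal} in case (A).} Let $n_1<\dots<n_N$ be the elements of $R_m$ in one residue class modulo $W$. Define
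$$
a_i(x)=\sum_{j=n_i}^{n_i+W-1}\big(\ip{g_j}{x-x_{j+1}}+t_jb_j^m\big).
$$
By Lemma~\ref{lem:regular}(b) and \eqref{eq:single}, we have $|a_i|\le KB_m$ on $U_m$ and $a_i(z_{n_i})\le-W^2\|v_{n_i+1}\|^2/5<0$.

Fix $n=n_l$. For $m<j<n$, the number $\ip{g_j}{z_n-x_{j+1}}+t_jb_j^m$ is nonnegative by \eqref{eq:cut} and \eqref{eq:chain}. By \eqref{eq:identity}, \eqref{eq:local} and \eqref{eq:single}, the sum of these numbers is at most
$$
\tfrac12E_{m+1}(z_n)+\tfrac12\delta_+S(J_m)+\sum_{j\in J_m}t_jb_j^m\le KB_m.
$$
The index ranges defining $a_1,\dots,a_{l-1}$ are disjoint and lie in $(m,n)$. Hence $a_i(z_{n_l})\ge0$ for $i<l$, and $\sum_{i<l}a_i(z_{n_l})\le KB_m$. Lemma~\ref{lem:volume} yields
$$
W^2\sum_{i=1}^N\|v_{n_i+1}\|^2\le KB_m\,d\log3d=K\Lambda^{3/2}B_m.
$$
Summing over the $W$ residue classes and using $W\ge\sqrt\Lambda$ gives \eqref{eq:chaingoal}.\\

\noindent\textbf{Step 4: Proof of \eqref{eq:chaingoal} in case (B).} Now let $n_1<\dots<n_N$ be all the elements of $R_m$, and put $r_i=\|z_{n_i}-x^*\|$. By \eqref{eq:chain} and Lemma~\ref{lem:regular}(c),
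$$
f(z_{n_{i+1}})\le2f(z_{n_i+1})\le f(z_{n_i})/W.
$$
Since $\frac\mu2\|x-x^*\|^2\le f(x)\le\frac L2\|x-x^*\|^2$, it follows that $r_{i+1}^2\le\kappa W^{-i}r_1^2$.

Put $M=\lceil\log\kappa/\log W\rceil+2$. By \eqref{eq:single}, the indices $n_i$ with $i\le M$ contribute at most $KMB_m/W^2$. If $N>M$, then $r_{M+1}\le r_1/2$, so $r_1\le2\|z_{n_1}-z_{n_{M+1}}\|\le K\sqrt{B_m}$. Lemma~\ref{lem:regular}(c) then gives
$$
\sum_{i>M}\|v_{n_i+1}\|^2\le16\sum_{i>M}r_i^2\le KB_m/W^2.
$$
Finally, $W\ge\sqrt\Lambda\ge(\log\kappa)^{1/8}$. Thus $M\le K\Lambda^2$ and $M/W^2\le K\Lambda$. This proves \eqref{eq:chaingoal}, and with it \eqref{eq:goal}.
\end{proof}

\begin{thm}\label{thm:conv}
Let Assumption~\ref{Ass} hold, let $K_0$ be as in Lemma~\ref{lem:main}, and let
$$
0\le\alpha\le\frac13+\frac1{3K_0\Lambda}.
$$
If Algorithm~\ref{Alg} does not stop, then $\{x_n\}$ converges in norm to a minimizer of $f$. Moreover, for every minimizer $x^*$ and every $n\geq1$,
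$$
\min_{1\le i\le n}\|x_{i+1}-w_i\|^2\le\frac{4K_0\Lambda\|x_1-x^*\|^2}n.
$$
\end{thm}

\begin{proof}
Since $K_0\Lambda\ge5$, we have $\alpha\le2/5$. Also $E_1(x^*)\le\|x_1-x^*\|^2$. We claim that
$$
\sum_{n\ge1}\|v_{n+1}\|^2\le K_0\Lambda\|x_1-x^*\|^2.
$$
For $\alpha\ge1/4$, this is Lemma~\ref{lem:main} with $z=x^*$. For $\alpha<1/4$, it follows by summing \eqref{eq:energy}, because $\delta<-1/4$. As $\|g_n\|^2\le2\|v_{n+1}\|^2+2\|v_n\|^2$ and $v_1=0$, the stated rate follows.

The rest is the standard argument used in \cite{SILD}. By \eqref{eq:energy}, the positive increments of $E_n(x^*)$ are summable, so $E_n(x^*)$ converges. Hence $\{x_n\}$ is bounded. Since $v_n\to0$, the distance $\|x_n-x^*\|$ converges for every minimizer $x^*$.

The sequences $\{w_n\}$, $\{y_n\}$ and $\{F(y_n)\}$ are bounded, and
$$
\frac\sigma2\eta_n\|F(w_n)\|^2\le\|g_n\|\,\|F(y_n)\|\to0.
$$
Suppose that $\|F(w_n)\|$ is bounded away from $0$ along a subsequence. Then $\eta_n\to0$ along it. By uniform continuity, the larger trial step $\eta_n/\gamma$ eventually satisfies \eqref{eq:armijo}, a contradiction. So $F(w_n)\to0$, and hence $F(x_n)\to0$.

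In case (B), strong convexity gives $x_n\to x^*$. In case (A), $\{x_n\}$ has a cluster point, which is a minimizer. The distance to this point converges, so it is the limit.
\end{proof}

\section{Periodic Orbits}\label{Sec:Cycles}

Fix $\bar\alpha\in(1/3,1)$ and let $1/3<\alpha\le\bar\alpha$, so that $0<\delta<2$. In this section, constants depend only on $\sigma$, $\gamma$ and $\bar\alpha$.

Our orbit winds along a curve of nearly unit vectors and gains energy of order $\delta^2$ per step. This gain pays for a slow drift along an extra axis. One long step back then overshoots far enough to return the iterates to their starting point, at rest.

For $h\in(0,1]$ and $l\in\mathbb Z$, put
$$
\Delta_l=\phi(hl)-\phi(h(l+1)),\qquad P_l=\Delta_l-\alpha\Delta_{l+1},\qquad Q_l=(1+\alpha)P_l-\alpha P_{l-1}.
$$
By Lemma~\ref{lem:kernel}(a) and the evenness of $\phi$,
\begin{equation}\label{eq:Delta}
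0<\Delta_l=-\Delta_{-l-1}\le\frac K{l+1}\quad(l\ge0),\qquad\sum_{l\ge0}\Delta_l=1.
\end{equation}

\begin{lem}\label{lem:gap}
There are $h\asymp\sqrt\delta$ and $\rho\asymp\delta^2$, with $h\le1/100$, such that
$$
P_0+\rho\le\min\{0,P_{l+1},Q_l\}\qquad\text{for all }l\ge0.
$$
\end{lem}

\begin{proof}
Lemma~\ref{lem:kernel}(a) bounds the logarithmic derivative of $|\phi'|$ by $K(1+1/u)$ in absolute value. Hence $\Delta_{l+1}/\Delta_l=1+O(h+1/l)$ for $l\ge1$. For $l\ge2$, both $P_l$ and $Q_l$ are therefore of the form $\Delta_l(1-\alpha+O(h+1/l))$. They are positive when $l\ge l_0$ and $h\le h_0$, for suitable constants $l_0$ and $h_0$.

For $0\le l\le l_0$, the Taylor expansion of $\phi$ gives
\begin{align*}
P_l&=\frac{h^2}{20}\big(2(1-\alpha)l-\delta\big)+O(h^4),\\
Q_l&=\frac{h^2}{20}\big(2(1-\alpha)(l+\alpha)-\delta\big)+O(h^4).
\end{align*}
So for every $l\ge0$, the minimum in the statement exceeds $P_0$ by at least $\frac{h^2}{20}\min\{\delta,2\alpha(1-\alpha)\}-O(h^4)$. Take $h=c\sqrt\delta$ with $c$ small.
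\end{proof}

\noindent
We now define the orbit. Let $\beta$ be a sufficiently small constant multiple of $\rho$, with $\beta\le h^2$, and put $N=\lceil24/((1-\alpha)\beta)\rceil$. Lemma~\ref{lem:kernel}(b) provides $q_0,\dots,q_N\in\R^{d-1}$ with
\begin{equation}\label{eq:gram}
\ip{q_j}{q_l}=\phi(h(j-l))+O(\beta).
\end{equation}
Here and below, the constants in $O(\beta)$ do not depend on the choice of $\beta$. For small $\beta$ we have $\|q_j\|\le1.1$ and $\|q_{j+1}-q_j\|\le1/40$. Once $\beta$ is fixed,
\begin{equation}\label{eq:sizes}
N=O(\delta^{-2}),\qquad d=O(\delta^{-3/2}).
\end{equation}
Define the drift by $\xi_{-1}=\xi_0=0$ and
$$
\xi_{j+1}=\xi_j+\alpha(\xi_j-\xi_{j-1})+\beta_j,\qquad\beta_0=1,\quad\beta_j=\Delta_j+\beta\ \ (j\ge1).
$$
The sequence $\{\xi_j\}_{j\geq0}$ is increasing, $\xi_1=1$, and \eqref{eq:Delta} gives
\begin{equation}\label{eq:xi}
j\beta\le\xi_j\le\frac{2+j\beta}{1-\alpha},\qquad\frac{24}{1-\alpha}\le\xi_N\le\frac{27}{(1-\alpha)^2}.
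\end{equation}
Put $X_j=(q_j,\xi_j)\in\R^d$ and $u=X_N-X_0$. Fix a positive integer $i$, depending only on $\gamma$ and $\bar\alpha$, such that $\gamma^i\le1-\gamma$ and $\gamma^i\|u\|\le1/40$. Set
$$
\chi=\frac\alpha{1+2\alpha-\gamma^i\alpha^2/2},\qquad\epsilon=\tfrac12\gamma^i\alpha\chi,\qquad\theta=\chi-\epsilon.
$$
Then $1/5\le\chi\le2/5$, $1/6\le\theta\le1/2$ and $(1+2\alpha)\chi=\alpha(1+\epsilon)$. With $p=X_0-\epsilon u$ and $Z=X_0+\theta u$, the orbit is
\begin{equation}\label{eq:orbit}
x_0=x_1=p,\qquad x_{j+2}=X_j\ \ (0\le j\le N),\qquad x_{N+3}=Z,
\end{equation}
extended with period $N+4$. All its points have norm $O(1)$.

Define $w_n=x_n+\alpha(x_n-x_{n-1})$ and $g_n=x_{n+1}-w_n$ as before. The identity for $\chi$ shows that the last two steps of the period coincide:
\begin{equation}\label{eq:wbar}
w_{N+3}=w_{N+4}=\bar w:=p-\alpha\chi u,\qquad x_{N+4}=x_{N+5}=p.
\end{equation}
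The next lemma orders the half-spaces of the other $n_*:=N+2$ steps.

\begin{lem}\label{lem:order}
If $1\le n<m\le n_*$ and $Y\in\{w_m,x_{m+1}\}$, then
$$\ip{g_n}{Y-x_{n+1}}\ge c\delta^2.$$
Moreover, $\|g_n\|\ge c\delta^2$ for $1\le n\le n_*$.
\end{lem}

\begin{proof}
\textbf{Case 1}: $n=1$. Here $g_1=\epsilon u$ and $x_2=X_0$. For $Y=w_2$, the inner product is $\alpha\epsilon^2\|u\|^2\ge c$. Every other $Y$ has last coordinate at least $1$, and its component in $\R^{d-1}$ has norm at most $3/2$. Thus $\ip u{Y-X_0}\ge\xi_N-9\ge1$.

\textbf{Case 2}: $n=2$. The vector $g_2=X_1-X_0-\alpha\epsilon u$ is within $1/20$ of $(0,1)$. Write $Y-X_1=(y',y'')$. Then $y''\ge1/3$ and $\|y'\|\le3$, so $\|Y-X_1\|\le10y''$. The inner product is therefore at least $y''/2\ge1/6$.

\textbf{Case 3}: $n=j+2$ with $1\le j\le N-1$. Here $x_{n+1}=X_{j+1}$ and $g_n=(\tilde g,\beta_j)$, where $\tilde g=q_{j+1}-(1+\alpha)q_j+\alpha q_{j-1}$. By \eqref{eq:gram},
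$$
\ip{\tilde g}{q_l}=P_{l-j-1}+O(\beta)\qquad(0\le l\le N).
$$
Apart from $Z$, the points $Y$ are $X_l$ with $l\ge j+2$ and $(1+\alpha)X_l-\alpha X_{l-1}$ with $l\ge j+1$. For these, the last coordinate makes a nonnegative contribution. Up to $O(\beta)$, the other coordinates contribute $P_{l-j-1}-P_0$ and $Q_{l-j-1}-P_0$, respectively. Both are at least $\rho$ by Lemma~\ref{lem:gap}.

Now let $Y=Z=(1-\theta)X_0+\theta X_N$. We have $P_{-j-1}=-\Delta_j+\alpha\Delta_{j-1}\ge-\Delta_j$, $P_{N-j-1}\ge P_0$ and $-P_0\ge\rho$. Hence
$$
\ip{g_n}{Z-X_{j+1}}\ge\frac\rho2-\Delta_j+\beta_j(\theta\xi_N-\xi_{j+1})-O(\beta).
$$
If $(j+1)\beta\le1$, then $\theta\xi_N-\xi_{j+1}\ge1$ by \eqref{eq:xi}, so the two middle terms have nonnegative sum. Otherwise both are $O(\beta)$, by \eqref{eq:Delta} and \eqref{eq:xi}. If $\beta/\rho$ is a small enough constant, every inner product in Case 3 is therefore at least $\rho/4$.

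For $n<n_*$, the bound on $\|g_n\|$ follows because the orbit has diameter $O(1)$. The last coordinate of $g_{n_*}$ is at most $-\xi_N/2$.
\end{proof}

\begin{thm}\label{thm:cycle}
Let $\sigma,\gamma\in(0,1)$ and $1/3<\alpha\le\bar\alpha<1$, and put $\delta=3\alpha-1$. There are a $C^\infty$ function $f\in\mathcal S_\kappa$ on $\R^d$ and a starting point $x_0=x_1$ for which Algorithm~\ref{Alg} generates a nonconstant periodic sequence. Here
$$
d\le K\delta^{-3/2},\qquad\log\kappa\le K\delta^{-2}\log(4/\delta),
$$
and $K$ depends only on $\sigma$, $\gamma$ and $\bar\alpha$.
\end{thm}

\begin{proof}
We construct $f$ and then check that the algorithm generates \eqref{eq:orbit}.\\

\noindent\textbf{Step 1: A nonsmooth function.} Let $\tau$ be a small constant multiple of $\delta^4$. By Lemma~\ref{lem:order}, we can arrange that
\begin{equation}\label{eq:tau}
\tau\le\frac\sigma2\Big(\frac1\gamma-1\Big)\|g_n\|^2\qquad(1\le n\le n_*),
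\end{equation}
and that the inner products in that lemma are at least $2\tau$. Let $\Gamma\asymp1/\tau$ be a power of $1/\gamma$ such that $\Gamma\epsilon\ge1$ and $\Gamma\tau$ exceeds a sufficiently large constant. For $1\le n\le n_*$, put $A_n=\Gamma^{n_*+1-n}-1$ and
$$
f_n(x)=A_n\big(\ip{g_n}{x_{n+1}-x}+\tau\big)+\tfrac12\|x-x_{n+1}\|^2.
$$
Put also $f_{n_*+1}(x)=\frac12\|x\|^2$.

Let $1\le n\le n_*$, and let $Y$ be $w_n$ or $x_{n+1}$. For $n=1$ we also allow $Y=\bar w$. We call these the marked points. In each case $\ip{g_n}{x_{n+1}-Y}\ge0$. On the ball of radius $r=c\tau$ about $Y$, with $c$ small, we have
$$
f_n\ge A_n\tau/2,\qquad f_m\le K\ \ (m<n),\qquad f_m\le K(1+A_n/\Gamma)\ \ (m>n).
$$
The middle bound uses Lemma~\ref{lem:order}. Since $A_n\ge\Gamma/2$ and $\Gamma\tau$ is large, $\max_mf_m=f_n$ on this ball.\\

\noindent\textbf{Step 2: Smoothing.} Write $\max_mf_m=\frac12\|\cdot\|^2+G$. Then $G$ is a nonnegative maximum of affine functions, with Lipschitz constant $O(\Gamma^{n_*})$. Convolve $G$ with a product of scaled copies of a fixed smooth even probability density, each supported in $[-r/(2\sqrt d),r/(2\sqrt d)]$. The result $\tilde G$ is nonnegative, convex and $C^\infty$, and its Hessian has norm $O(\Gamma^{n_*}d/r)$. It agrees with $G$ near each marked point, because $G$ is affine within distance $r$ of it.

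Fix a convex $C^\infty$ function $\psi$ on $\R$ that vanishes on $(-\infty,0]$, has $\psi'(1)=1$, and has bounded second derivative. Define
$$
f(x)=\tfrac12\|x\|^2+\tilde G(x)+\nu\,\psi\Big(\frac{\ip{p-x}u}{\alpha\chi\|u\|^2}\Big),
$$
where $\nu=\alpha\chi\|u\|^2\big((A_1+1)\epsilon-\alpha\chi\big)>0$. The function $f$ is nonnegative and $1$-strongly convex. Its gradient is Lipschitz with constant $O(\Gamma^{n_*}d/r)$, so \eqref{eq:sizes} gives the stated bounds on $d$ and $\kappa$.

By Lemma~\ref{lem:order} with $n=1$, all marked points except $\bar w$ satisfy $\ip{p-x}u\le0$. The last term of $f$ and its gradient vanish there. Hence, for $1\le n\le n_*$,
\begin{equation}\label{eq:data}
F(w_n)=-(A_n+1)g_n,\qquad F(x_{n+1})=-A_ng_n,\qquad f(x_{n+1})=A_n\tau.
\end{equation}
Since $p=w_1$ and $\nabla f_1(\bar w)=-((A_1+1)\epsilon+\alpha\chi)u$, the choice of $\nu$ gives
\begin{equation}\label{eq:data2}
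F(\bar w)=2F(p)=-(A_1+1)\gamma^i\alpha\chi u.
\end{equation}

\noindent\textbf{Step 3: The line search.} Let $1\le n\le n_*$. The trial step $1/(A_n+1)$ is a power of $\gamma$, and by \eqref{eq:data} it leads from $w_n$ to $x_{n+1}$. It satisfies \eqref{eq:armijo} because $A_n/(A_n+1)\ge1/2$.

Every larger trial step leads to a point $y=x_{n+1}+sg_n$ with $s\ge1/\gamma-1$. For any such point, convexity, $f(y)\ge0$ and \eqref{eq:tau} give
\begin{equation}\label{eq:reject}
-\ip{F(y)}{g_n}\le\frac{f(x_{n+1})-f(y)}s\le\frac{A_n\tau}s<\frac\sigma2(A_n+1)\|g_n\|^2.
\end{equation}
So these trial steps are rejected, and $y_n$ is the prescribed point $x_{n+1}$. Since $F(y_n)$ is a positive multiple of $w_n-y_n$, the projection returns $y_n$.

It remains to treat the two steps \eqref{eq:wbar}. By \eqref{eq:data2}, the trial step $\gamma^{-i}/(A_1+1)\le1$ leads from $\bar w$ to $p$ and satisfies \eqref{eq:armijo}. Every larger trial step leads to a point $x_2+sg_1$ with
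$$
s\ge2\gamma^{-i}(1/\gamma-1)-1\ge1/\gamma-1.
$$
Acceptance would require $-\ip{F(y)}{g_1}\ge\sigma(A_1+1)\|g_1\|^2$ at this point $y$, which \eqref{eq:reject} excludes. The accepted point is therefore $p$, and the projection again returns it. Thus the algorithm started at $x_0=x_1=p$ generates \eqref{eq:orbit}.
\end{proof}

\section{The Critical Inertia}\label{Sec:Critical}

\begin{thm}\label{thm:main}
For all $\sigma,\gamma\in(0,1)$ there are $c,K>0$ such that \eqref{eq:maind} holds for every $d\ge1$ and \eqref{eq:maink} holds for every $\kappa\ge16$.
\end{thm}

\begin{proof}
The lower bounds are Theorem~\ref{thm:conv}. For the upper bounds, take
$$
\delta=K'd^{-2/3}\qquad\text{or}\qquad\delta=K'\sqrt{\log\log\kappa/\log\kappa},
$$
respectively, with $K'\ge4$ a large constant. If $\delta>1/2$, then $\alpha^*-1/3\le2/3\le2\delta$, and we are done.

Otherwise, apply Theorem~\ref{thm:cycle} with $\bar\alpha=1/2$ and $\alpha=(1+\delta)/3$. In the first case the example has dimension at most $d$, if $K'$ is large. It extends to $\R^d$ by adding half the squared norm of the remaining coordinates. In the second case $\delta^{-2}\log(4/\delta)\le(\log\kappa)/K'^2$, so the example belongs to $\mathcal S_\kappa$ if $K'$ is large. In both cases $\alpha^*\le(1+\delta)/3$.
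\end{proof}

\begin{rem}
The bounds \eqref{eq:maind} and \eqref{eq:maink} also hold, with absolute constants, for the inertial proximal method \eqref{eq:prox}, if convergence is required for all step sequences with $\inf t_n>0$. To see this, fix $\sigma=\gamma=1/2$.

The orbit of Theorem~\ref{thm:cycle} has $y_n=x_{n+1}$. It is therefore an orbit of \eqref{eq:prox} with periodic positive steps, which gives the upper bounds.

For the lower bounds, put $y_n=z_n=x_{n+1}$. Then \eqref{eq:cut}, Lemma~\ref{lem:energy} and Lemma~\ref{lem:key}(a) are immediate. If $f(z_{n+1})>f(z_n)$, then \eqref{eq:cut} gives $\ip{g_{n+1}}{v_{n+2}}<0$, so $\|v_{n+2}\|\le\|s_{n+1}\|$. Hence $E_{n+1}(z_n)=\alpha\|v_{n+1}\|^2\le4e_{n+1}$, which is Lemma~\ref{lem:key}(b). Lemmas~\ref{lem:regular} and~\ref{lem:main} use only these facts, with $\vartheta=0$ in \eqref{eq:straight}. In Theorem~\ref{thm:conv}, the line search argument is replaced by $F(x_{n+1})=-g_n/t_n\to0$.\hfill$\Diamond$
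\end{rem}

\section{Final Remarks}\label{Sec:Final}

For unconstrained convex minimization with constant inertia, the convergence theorem of \cite{SILD} and the estimate \eqref{eq:source} extend beyond $1/3$ by a margin of order $\sqrt{\log\log\kappa/\log\kappa}$ on $\mathcal S_\kappa$ and $d^{-2/3+o(1)}$ on $\mathcal C_d$. Neither extends further, since both fail on the orbits of Theorem~\ref{thm:cycle}. That theorem covers, in particular, the values $\alpha=0.6$, $\sigma=0.8$ and $\gamma=0.1$ used in the experiments of \cite{SILD}.

We have not closed the factor $(\log d)^{2/3}$ in \eqref{eq:maind}. It comes entirely from Lemma~\ref{lem:volume}. A natural first question is whether the bound in Remark~\ref{rem:sc} can be lowered to $O(d)$. Our constants are not optimized, and we have not treated variable inertial factors or constrained problems.

\end{document}
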